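\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\ve}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{Lower Bounds for R\'enyi Differential Privacy\\ from Paths of Databases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask how many black-box runs of an algorithm are needed to certify a fraction $1-\eta$ of its R\'enyi privacy parameter $\ve$, if the auditor may choose all input databases. The cost of comparing two adjacent databases grows like $1/\ve$. We instead average the divergence along paths of databases, where the leading sampling errors cancel. The resulting lower bound is valid for every algorithm and every sample size. For the Gaussian Mechanism with $m$ records, dimension $d$ and noise level $b$ at least of the size of the R\'enyi order, it needs
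$\Theta\big(\eta^{-1}+\eta^{-2}(1/d+b/m+b^2/m^2)\big)$
runs, and no adaptive auditor does better. We also prove matching bounds for the six other algorithms examined by Kutta, Askin and Dunsche. On large databases the cost stays bounded as $\ve\to0$. It is of order $\eta^{-2}$ for scalar Gaussian noise, shuffling and noisy gradient descent, $\eta^{-3}$ for Laplace noise, and $\eta^{-4}$ for Poisson subsampling.
\end{abstract}

\section{Introduction}

R\'enyi Differential Privacy (RDP) \cite{Mironov} is the usual framework for tracking the privacy gained by subsampling, shuffling and iteration. Kutta, Askin and Dunsche \cite{KAD} showed that its privacy parameter can be bounded from below using algorithmic outputs alone. They estimate the R\'enyi divergence on two adjacent databases, and they combine several such pairs by taking the largest of independently computed bounds. Later work has replaced their density estimators by variational ones, while still treating one pair at a time \cite{Auditorium,Kim}.

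This approach becomes more expensive as the algorithm becomes more private. The experiments of \cite{KAD} compare $(1,0,\dots,0)$ with $(0,\dots,0)$ and use five million runs per database, which typically recovers more than $95\%$ of the divergence. All records but one stay fixed throughout. Yet the privacy parameter is a supremum over all adjacent pairs, and a lower bound for it need not be a lower bound for any particular pair. We therefore ask how many runs are needed when the auditor can use the whole database, and whether privacy amplification necessarily makes this number large.

We answer both questions, up to constant factors, for all seven algorithms of \cite{KAD}. Given enough records, the number of runs stays bounded under each form of amplification studied there. For the Gaussian Mechanism in high dimension, the optimal design splits the database into orthogonal blocks of $b$ records and changes a widely dispersed random number of records in each block. It improves by an unbounded factor on adjacent pairs, on group privacy \cite{JUO} and on independently randomized records \cite{Pillutla,SNJ}.

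Section II states the problem and Section III constructs the lower bound. Section IV contains the optimal numbers of runs, and Section V discusses related work. All proofs are in the Appendix.

\section{Preliminaries and Problem Statement}

\subsection{Privacy Definitions}
A database is a vector $x\in\mathcal D^m$ of $m$ records. We write $x\sim_a x'$ if $x$ and $x'$ differ in exactly one record. An algorithm $A$ assigns to each $x$ an output distribution $P_x$ on a measurable space. We do not assume that it is discrete or continuous.

\begin{definition}[Privacy parameter]
For $\lambda>1$ let $D_\lambda(P,Q)=\frac1{\lambda-1}\log\int (dP/dQ)^\lambda\,dQ$, with value $\infty$ unless $P\ll Q$. The optimal privacy parameter of $A$ at order $\lambda$ is $\ve(A)=\sup_{x\sim_a x'}D_\lambda(P_x,P_{x'})$.
\end{definition}

\noindent It is convenient to work with the increasing transform
\begin{equation}\label{eq:E}
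\cE(P,Q)=\frac{e^{(\lambda-1)D_\lambda(P,Q)}-1}{\lambda(\lambda-1)}=\int F\Big(\frac{dP}{dQ}\Big)dQ,
\qquad F(r)=\frac{r^\lambda-1-\lambda(r-1)}{\lambda(\lambda-1)}\ge0 .
\end{equation}
Being an $f$-divergence, $\cE$ is jointly convex and does not increase under post-processing. We write $\cE(A)$ and $\chi^2(A)$ for the suprema of $\cE(P_x,P_{x'})$ and $\chi^2(P_x,P_{x'})$ over adjacent pairs.

\subsection{Problem Formulation}
An \emph{audit with $n$ runs} submits $n$ databases, receives a fresh output for each, and returns a number $\hat\ell$. It may randomize, and it may choose each database after seeing the earlier outputs. We fix $\alpha\in(0,1/4]$.

\begin{definition}[Optimal number of runs]
An audit is \emph{valid} if $\PR_A(\hat\ell\le\ve(A))\ge1-\alpha$ for every algorithm $A$ with the given input and output spaces. It is \emph{$\eta$-tight at $A$} if $\PR_A(\hat\ell\ge(1-\eta)\ve(A))\ge3/4$. We denote by $n^*(A,\eta)$ the least number of runs of a valid audit that is $\eta$-tight at $A$.
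\end{definition}

\noindent The auditor may thus use a guess about the algorithm, such as its published specification. A wrong guess can make the bound loose, but must never make it invalid. Our lower bounds on $n^*$ hold even when the guess is exactly right.

\section{Statistical bounds for the privacy parameter}

The variance of the estimator in \cite{KAD} has two parts, caused by the numerator and the denominator of the likelihood ratio. A database in the interior of a path has a neighbor on either side and can play both roles. We arrange the estimator so that the resulting errors nearly cancel within each run.

\subsection{Paths of databases}
Choose integers $k,L\ge1$ with $kL\le m$ and reserve $k$ blocks of $L$ records. All other records are held fixed. For block $i$ choose two values $v_i^0\ne v_i^1$ in $\mathcal D$. Given $j\in\{0,\dots,L\}^k$, let $x(j)$ be the database in which the first $j_i$ records of block $i$ equal $v_i^1$ and the rest of that block equals $v_i^0$. Then $x(j)\sim_a x(j\pm e_i)$, where $e_i$ is the $i$th unit vector. We abbreviate $P_j=P_{x(j)}$.

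In each run we draw $j_1,\dots,j_k$ independently from the distribution $\pi$ given by
\[
\pi(0)=\pi(L)=\frac{L+1}{4L},\qquad \pi(l)=\frac1{2L}\quad(0<l<L),
\]
and observe one output $o\sim P_j$. The weight $\omega(l)=1/(2L\pi(l))$ equals $1$ in the interior and $2/(L+1)$ at the two ends. The ends are oversampled because no cancellation takes place there.

\subsection{Constructing lower bounds for $\ve(A)$}
For each $j$ choose a real function $g_j$ of the output, intended as a guess for the log-density of $P_j$. We only require that the differences $g_j-g_{j\pm e_i}$ be bounded. Define
\begin{equation}\label{eq:T}
\psi(a)=\frac{e^{(\lambda-1)a}-1}{\lambda-1}+\frac{1-e^{-\lambda a}}{\lambda},
\qquad
T(j,o)=\frac1k\sum_{i=1}^k\omega(j_i)\sum_{\pm}\psi\big(g_j(o)-g_{j\pm e_i}(o)\big),
\end{equation}
where terms with $j\pm e_i$ outside the grid are omitted. Computing $T$ requires no run on the neighbors of $x(j)$. Since $\psi(a)=2a+O(a^2)$, the linear parts of the two terms cancel whenever $g_j$ varies smoothly with $j$.

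Choose numbers $T_0\in\R$ and $B>0$ such that $T-T_0\ge-B$ everywhere, and let $0<\theta\le1/(2B)$. From the values $T^{(1)},\dots,T^{(n)}$ of $n$ independent runs we compute
\begin{equation}\label{eq:ell}
\hat\cE=T_0+\frac1{n\theta}\Big[\sum_{r=1}^n\log\big(1+\theta(T^{(r)}-T_0)\big)-\log\frac1\alpha\Big],
\qquad
\hat\ell=\frac{\log\big(1+\lambda(\lambda-1)\max\{\hat\cE,0\}\big)}{\lambda-1}.
\end{equation}

\subsection{Theoretical guarantees}

\begin{theorem}\label{thm:valid}
(i) The audit \eqref{eq:ell} is valid for every $n$ and for all choices above.

(ii) Let $\tilde T$ be a function of $(j,o)$ such that, under $A$, we have $\PR(T\ne\tilde T)\le1/(30n)$ and $\E(\tilde T-T_0)^2\le\sigma^2$. If $\theta=\min\{1/(2B),1/(\sigma\sqrt n)\}$, then with probability at least $0.9$,
\[
\hat\cE\ge\E\tilde T-C\big(\sigma/\sqrt n+B/n\big),
\]
where $C$ depends only on $\alpha$. Moreover, $\hat\cE\ge(1-\eta)\cE(A)$ implies $\hat\ell\ge(1-\eta)\ve(A)$.
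\end{theorem}

\noindent The next result limits what any choice of databases can achieve.

\begin{theorem}\label{thm:general}
Suppose that $0<(\lambda-1)\ve(A)\le C_0$. There are $c,\eta_0>0$, depending only on $C_0$, such that for $0<\eta\le\eta_0$,
\[
n^*(A,\eta)\ge c\Big(\frac1\eta+\frac1{\eta^2m^2\chi^2(A)}\Big).
\]
\end{theorem}

\section{The optimal number of runs}

\subsection{Setting}
Let $S(x)=\sum_ix_i$. Throughout this section $0<\eta\le\eta_0$, and $\asymp$ denotes equality up to positive constant factors. In Theorems \ref{thm:gauss} and \ref{thm:lap} all constants, including $\eta_0$, depend only on $\alpha$. In the other examples they may also depend on $\lambda$ and on the parameters declared fixed. Every upper bound is attained by the audit \eqref{eq:ell}.

\subsection{Algorithms}

\noindent\textbf{Additive Noise Mechanisms.}
For the Gaussian Mechanism we take records in the ball $\{v\in\R^d:|v|\le1/2\}$ and set $A(x)=S(x)+bZ$ with $Z\sim\mathcal N(0,I_d)$. The sensitivity is $1$ and $\ve(A)=\lambda/(2b^2)$. For $d=1$ this is the setting of \cite{KAD}, up to a shift of the records.

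\begin{theorem}\label{thm:gauss}
For all $m,d\ge1$, $\lambda>1$ and $b\ge\max\{1,\lambda/2\}$, the Gaussian Mechanism satisfies
\begin{equation}\label{eq:gauss}
n^*(A,\eta)\asymp\frac1\eta+\frac1{\eta^2}\Big(\frac1d+\frac bm+\frac{b^2}{m^2}\Big).
\end{equation}
The upper bound is also attained by an audit that is given $n$ but neither $b$ nor $\eta$.
\end{theorem}

\noindent For the Laplace Mechanism the records lie in $[0,1]$, and $A(x)=S(x)+bZ$, where $Z$ has density $e^{-|z|}/2$.

\begin{theorem}\label{thm:lap}
For all $m\ge1$, $\lambda>1$ and $b\ge\max\{1,\lambda/2\}$, the Laplace Mechanism satisfies
\[
n^*(A,\eta)\asymp\frac1{\eta^2}\Big(\min\Big\{b,\frac1\eta\Big\}+\frac{b^2}{m^2}\Big).
\]
\end{theorem}

\noindent The condition on $b$ covers the values $b=5$ and $\lambda\in\{2,5,7\}$ used in \cite{KAD}.

\medskip\noindent\textbf{Poisson Subsampling.}
The records lie in $[0,1]$, and each is kept independently with probability $\gamma$. The algorithm releases the sum of the kept records plus Gaussian or Laplace noise of a fixed scale $b>0$.

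\begin{theorem}\label{thm:sub}
For either noise distribution there is $c>0$ such that, for all $m\ge1$ and $0<\gamma\le c\eta$,
\[
n^*(A,\eta)\asymp\frac1{\eta^2}\Big(\frac1{\eta^2}+\frac1{m^2\gamma^2}\Big).
\]
\end{theorem}

\noindent\textbf{Randomized Response and the Shuffle Model.}
The records are bits, and each is flipped independently with probability $\rho=1/(1+e^{\ve_0})$, where $\ve_0>0$ is fixed. The resulting vector is released either in its original order or after a uniformly random permutation.

\begin{theorem}\label{thm:rr}
Without shuffling, $n^*(A,\eta)\asymp\eta^{-1}+(m\eta^2)^{-1}$ for all $m\ge1$. With shuffling, there is $C$ such that $n^*(A,\eta)\asymp\eta^{-2}$ for all $m\ge C\eta^{-2}$.
\end{theorem}

\noindent\textbf{Noisy Gradient Descent.}
The instance in \cite{KAD} minimizes the average squared distance to records in $[0,1]$. Fix its step size in $(0,1)$, its noise level and its number of steps. The recursion is linear, so the last iterate has the law of $c_1S(x)/m+c_2Z$, with $Z$ standard normal and $c_1,c_2>0$ independent of $m$. This is a rescaled Gaussian Mechanism with $d=1$ and $b=c_2m/c_1$. Theorem \ref{thm:gauss} gives $n^*(A,\eta)\asymp\eta^{-2}$ as soon as this $b$ is at least $\max\{1,\lambda/2\}$.

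\subsection{Interpretation of results}
The savings come from the choice of databases. They cannot be obtained by applying better estimators to the established designs.

\begin{proposition}\label{prop:designs}
Consider a valid audit with $n$ runs that is $\eta$-tight at $A$.
\begin{itemize}
\item[(a)] If $A$ is as in Theorem \ref{thm:general} and the audit queries only one fixed adjacent pair, then $n\ge c/(\eta^2\chi^2(A))$.
\item[(b)] Let $A$ be as in Theorem \ref{thm:gauss}. Suppose that the audit is non-adaptive, that each queried database $x$ has independent records, and that all the means $\E S(x)$ lie within distance $1$ of one vector. Then $n\ge cb^2/(m\eta^2)$.
\item[(c)] If $A$ is as in Theorem \ref{thm:gauss} and the audit queries only two fixed databases, at any distance, then $n\ge c/\eta^2$.
\end{itemize}
\end{proposition}

\noindent Part (b) covers independently randomized records, as used in \cite{Pillutla,SNJ}, and part (c) covers audits by group privacy \cite{JUO}. For example, take $m=b^2$, $d\ge b$ and $\eta\le1/b$. Each of the three designs then needs at least order $\eta^{-2}$ runs, whereas \eqref{eq:gauss} is of order $\eta^{-2}/b$. Table \ref{tab} gives the comparison with adjacent pairs when privacy is strong.

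\begin{table}[h]
\centering
\caption{Orders of the number of runs under strong privacy.}\label{tab}
\begin{tabular}{llcc}
\toprule
Algorithm & Regime & One adjacent pair (at least) & Optimal\\
\midrule
Gaussian, $d=1$ & $m\ge b$ & $b^2\eta^{-2}$ & $\eta^{-2}$\\
Noisy Gradient Descent & $m$ large & $m^2\eta^{-2}$ & $\eta^{-2}$\\
Shuffled Randomized Response & $m\ge C\eta^{-2}$ & $m\eta^{-2}$ & $\eta^{-2}$\\
Laplace & $m\ge b\ge1/\eta$ & $b^2\eta^{-2}$ & $\eta^{-3}$\\
Subsampled Gaussian or Laplace & $\eta/m\le\gamma\le c\eta$ & $\gamma^{-2}\eta^{-2}$ & $\eta^{-4}$\\
\bottomrule
\end{tabular}
\end{table}

The three exponents have different causes. With Gaussian noise, all steps of the path are worst-case pairs and the cancellation works for every output. With Laplace noise it fails near the peak of the density, which we round off over a width of order $\eta$. Under subsampling, the added records create noise of their own, so only the first $O(\eta/\gamma)$ steps are close enough to the worst case.

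The term $b/m$ in \eqref{eq:gauss} reflects a trade-off. A block needs about $b$ records before its ends stop dominating the variance, which leaves room for about $m/b$ blocks. To show that nothing better is possible, we construct a more private algorithm that looks almost the same on every database. It adds extra noise in the few directions in which the records are concentrated, and it shrinks the sum in all other directions.

\section{Related work}
The problem and the seven algorithms come from \cite{KAD}. Finite-sample RDP audits based on variational formulas are given in \cite{Auditorium,Kim}. The minimax result of \cite{Kim} concerns samples from a fixed pair of distributions, so it does not constrain the designs considered here. An RDP audit based on overlap scores appears in \cite{Unlearning}.

Changing many records at once is well established for pure and approximate differential privacy. Jagielski, Ullman and Oprea \cite{JUO} insert copies of one record and apply group privacy. The closest work to our construction is that of Pillutla et al.\ \cite{Pillutla}, from which we take the idea of averaging privacy inequalities over random adjacent pairs so that one run serves many pairs. They use independent random records, as does the one-run audit of \cite{SNJ}. Limitations and refinements of one-run auditing are studied in \cite{Keinan,Xiang,Gauss}. The term $1/\eta$ in Theorem \ref{thm:general} is an instance of the all-or-nothing obstruction discussed in \cite{Keinan}. For Gaussian differential privacy, group privacy loses nothing on the Gaussian Mechanism \cite{DRS}. A guarantee at a single R\'enyi order is weaker and therefore harder to refute. To our knowledge, the cancellation along paths and the optimal numbers of runs over all adaptive choices of databases are new.

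Several tools are borrowed. The first inequality of Lemma \ref{lem:psi} is the variational bound for $f$-divergences \cite{NWJ}. The product behind \eqref{eq:ell} is a standard betting bound \cite{WSR}. Our modified log-densities follow Huber \cite{Huber}. For small steps, the interior terms of \eqref{eq:T} are a finite-difference version of Hyv\"arinen's score matching objective \cite{Hyv}. Gaussian asymptotics for shuffled counts are developed in \cite{Shvets}, and we derive the uniform expansion that we need from Darroch's theorem \cite{Darroch}.

\section{Conclusion}
The growth of auditing costs with privacy amplification is a consequence of using adjacent pairs one at a time. For the algorithms considered here, paths of databases remove this growth once enough records are available, and they are optimal up to constants. We have not optimized these constants or run experiments. Validity requires no assumptions, but our tightness results use a guess of the algorithm, apart from the noise level in Theorem \ref{thm:gauss}. The additional cost of learning the functions $g_j$ nonparametrically remains open.

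\appendix

We use $C,c$ for positive constants that may change from line to line. For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. The Hellinger distance is given by $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. We use the standard facts that $H$ is a metric, that $H^2$ is jointly convex and subadditive over products, and that $\mathrm{TV}^2\le H^2\le\min\{2\mathrm{TV},\mathrm{KL},\chi^2\}$.

\subsection{Proof of Theorem \ref{thm:valid}}
For a function $a$ of the output, put
\[
\Phi(P,Q;a)=\E_P\frac{e^{(\lambda-1)a}-1}{\lambda-1}+\E_Q\frac{1-e^{\lambda a}}{\lambda}.
\]

\begin{lemma}\label{lem:psi}
Let $P,Q$ be equivalent, let $a^*=\log(dP/dQ)$, and suppose that $e^{\lambda a}$ and $e^{\lambda a^*}$ are $Q$-integrable. Then
\begin{equation}\label{eq:gap}
0\le\cE(P,Q)-\Phi(P,Q;a)\le\tfrac12\E_Q\big[(a-a^*)^2e^{\lambda\max\{a,a^*\}}\big].
\end{equation}
For real numbers with $|a|,|a'|\le\bar a$,
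\begin{equation}\label{eq:cancel}
|\psi(a)|\le2\bar ae^{\lambda\bar a},\qquad
|\psi(a)+\psi(a')|\le(\bar a^2+2|a+a'|)e^{\lambda\bar a}.
\end{equation}
\end{lemma}
\begin{proof}
Expanding $F$ shows that $\cE(P,Q)-\Phi(P,Q;a)=\E_Q[e^{\lambda a}F(e^{a^*-a})]$. The derivative of $F(e^u)$ is $(e^{\lambda u}-e^u)/(\lambda-1)$, which has modulus at most $|u|e^{\lambda u_+}$. Hence $0\le F(e^u)\le\frac12u^2e^{\lambda u_+}$, and \eqref{eq:gap} follows.

Next, $\psi(0)=0$ and $\psi'(a)=e^{(\lambda-1)a}+e^{-\lambda a}\le2e^{\lambda|a|}$. This bounds both $|\psi(a)|$ and $|\psi(a')-\psi(-a)|$. The derivative of $\psi(a)+\psi(-a)$ is $2\sinh((\lambda-1)a)-2\sinh(\lambda a)$, of modulus at most $2|a|e^{\lambda|a|}$. Thus $|\psi(a)+\psi(-a)|\le a^2e^{\lambda|a|}$, which proves \eqref{eq:cancel}.
\end{proof}

\noindent\textbf{Step 1: Validity.} We may assume $\ve(A)<\infty$. Give each ordered pair of grid points $(j,j')$ with $j'=j\pm e_i$ the weight $w_{jj'}=(2kL)^{-1}\prod_{l\ne i}\pi(j_l)$. These weights are symmetric and sum to one. Exchanging $j$ and $j'$ in the second part of $\psi$ gives
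\begin{equation}\label{eq:mean}
\E T=\sum_{(j,j')}w_{jj'}\,\E_{P_j}\psi(g_j-g_{j'})=\sum_{(j,j')}w_{jj'}\,\Phi(P_j,P_{j'};g_j-g_{j'}).
\end{equation}
The identity also holds for unbounded differences if the expectations are finite. By \eqref{eq:gap}, $\E T\le\cE(A)$. The positive variable $\prod_r(1+\theta(T^{(r)}-T_0))$ therefore has mean at most $\exp(n\theta(\cE(A)-T_0))$. Markov's inequality yields $\PR(\hat\cE>\cE(A))\le\alpha$, which proves (i).

\noindent\textbf{Step 2: Accuracy.} Since $\log(1+u)\ge u-u^2$ for $u\ge-1/2$,
\[
\hat\cE\ge\frac1n\sum_rT^{(r)}-\frac\theta n\sum_r(T^{(r)}-T_0)^2-\frac{\log(1/\alpha)}{n\theta}.
\]
Each of the following events fails with probability at most $1/30$: $T=\tilde T$ in all runs; the sample mean of $\tilde T$ is at least $\E\tilde T-\sigma\sqrt{30/n}$; the sample mean of $(\tilde T-T_0)^2$ is at most $30\sigma^2$. Now use $\theta\sigma^2\le\sigma/\sqrt n$ and $1/(n\theta)\le2B/n+\sigma/\sqrt n$. The last claim of (ii) holds because $u\mapsto\log(1+\lambda(\lambda-1)u)$ is concave and vanishes at zero. \hfill$\square$

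\subsection{Proof of Theorem \ref{thm:general}}
In all lower bounds on $n^*$ we put $t=2e^{C_0}\eta$, where $C_0$ bounds $(\lambda-1)\ve(A)$, and we take $\eta_0$ so small that $t\le1/4$. In Theorems \ref{thm:gauss} and \ref{thm:lap} we can take $C_0=2$. In the other examples $C_0$ depends only on the fixed parameters.

\begin{lemma}\label{lem:two}
Let $A'$ be an algorithm with output laws $P'_x$ such that $\ve(A')\le(1-t)\ve(A)$ or $\cE(A')\le(1-t)\cE(A)$. Suppose that a valid audit is $\eta$-tight at $A$, and that $H^2(P_x,P'_x)\le\delta$ for every $x$ it can query. Then it uses $n\ge1/(4\delta)$ runs.
\end{lemma}
\begin{proof}
With $M=e^{(\lambda-1)\ve(A)}\le e^{C_0}$ we have
\[
\log\big(M-t(M-1)\big)\le\log M-t(M-1)/M\le(1-t/M)\log M .
\]
So either hypothesis gives $\ve(A')\le(1-2\eta)\ve(A)$. The event $\{\hat\ell\ge(1-\eta)\ve(A)\}$ then has probability at least $3/4$ under $A$ and at most $1/4$ under $A'$. Condition on the randomness of the auditor and integrate out the runs from last to first. This shows that the Hellinger affinity of the two transcripts is at least $(1-\delta/2)^n$. Hence $1/4\le\mathrm{TV}^2\le H^2\le n\delta$.
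\end{proof}

First let $A'$ run $A$ on a fixed database with probability $t$, and on its actual input otherwise. Joint convexity gives $\cE(A')\le(1-t)\cE(A)$, and $H^2(P_x,P'_x)\le2t$. This proves the term $1/\eta$.

Next let $A'$ replace each record independently, with probability $t$, by a fixed value and then run $A$. Use the same replacements on two adjacent databases. With probability $t$ they become equal, so again $\cE(A')\le(1-t)\cE(A)$. Now introduce the replacements one record at a time. Given the earlier replacements, each step changes some $P_y$ into $(1-t)P_y+tP_{y'}$, where $y'\sim_a y$ or $y'=y$. By convexity, each step has Hellinger length at most $t\sqrt{\chi^2(A)}$. Hence $H^2(P_x,P'_x)\le m^2t^2\chi^2(A)$, which proves the second term. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:gauss}}\label{app:gauss}
Put $\mu=1/b$ and $J=\min\{d,m\mu,m^2\mu^2\}$. We have to show $n^*\asymp1/\eta+1/(\eta^2J)$. Steps 1 and 2 use only $\mu\le2$ and $\lambda\mu\le4$.

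\noindent\textbf{Step 1: A bounded statistic.} Take
\[
L=\min\{m,\lceil1/\mu\rceil\},\qquad k=\min\{d,\lfloor m/L\rfloor\},\qquad s=\mu^2+\mu/L .
\]
Let $v_i^0=-e_i/2$ and $v_i^1=e_i/2$, and set the unused records to zero. Define the residual $z=z(j,o)\in\R^k$ by $z_i=\mu(o_i-j_i+L/2)$. Under $A$ it is standard normal and independent of $j$. Moreover, $z(j\pm e_i,o)=z\mp\mu e_i$.

With $r_n=C_1(1+\sqrt{n/k})$ and a large constant $C_1$, consider the compact convex set and the function
\[
\mathcal K=\Big\{y\in\R^k:\frac1k\sum_ie^{5|y_i|}\le r_n\Big\},
\qquad V(z)=\max_{y\in\mathcal K}\big(y\cdot z-|y|^2/2\big).
\]
The function $V$ is convex and equals $|z|^2/2$ on $\mathcal K$. Its gradient is the Euclidean projection onto $\mathcal K$, which is $1$-Lipschitz. Set $g_j(o)=-V(z(j,o))$ and $y=\nabla V(z)$. The arguments of $\psi$ in \eqref{eq:T} are then
\[
V(z\mp\mu e_i)-V(z)=\mp\mu y_i+\delta_i^\pm,\qquad0\le\delta_i^\pm\le\mu^2/2 .
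\]
Apply \eqref{eq:cancel} with $\bar a=\mu|y_i|+\mu^2/2$. The $i$th summand of \eqref{eq:T} has modulus at most $C\mu^2e^{5|y_i|}$ if $0<j_i<L$, and at most $C(\mu/L)e^{5|y_i|}$ otherwise. Since $y\in\mathcal K$, we have $|T|\le Csr_n$ for every possible output.

\noindent\textbf{Step 2: Tightness.} Let $\tilde T$ be the statistic obtained from $|z|^2/2$ in place of $V$. If $k^{-1}\sum_ie^{5|z_i|}\le e^{-5\mu}r_n$, then $z$ and all $z\pm\mu e_i$ lie in $\mathcal K$, so $T=\tilde T$. As $\E e^{10|z_i|}\le C$, Chebyshev's inequality shows that this fails with probability at most $1/(30n)$ when $C_1$ is large.

The summands of $\tilde T$ are independent and bounded by $Cse^{5|z_i|}$, so its variance is at most $Cs^2/k$. They use the exact log-likelihood ratios of worst-case pairs. By \eqref{eq:gap} and \eqref{eq:mean}, $\E\tilde T=\cE(A)$, and \eqref{eq:E} gives $\cE(A)\asymp\mu^2$. Apply Theorem \ref{thm:valid} with $T_0=\cE(A)$, $\sigma=Cs/\sqrt k$ and $B=Csr_n$. With probability at least $0.9$,
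\[
\cE(A)-\hat\cE\le C\big(s/n+s/\sqrt{nk}\big).
\]
If $m\ge\lceil1/\mu\rceil$, then $s\le2\mu^2$ and $k\ge c\min\{d,m\mu\}$. Otherwise $k=1$ and $s\le2\mu/m$. In both cases
\begin{equation}\label{eq:short}
\cE(A)-\hat\cE\le C\mu^2\big(1/n+1/\sqrt{nJ}\big),
\end{equation}
which proves the upper bound.

\noindent\textbf{Step 3: Unknown noise level.} Spend half of the runs on the zero database, and let $\hat b^2$ be the mean square of their first coordinates. Return $0$ if $\hat b<\max\{1/2,\lambda/4\}$. Otherwise apply the above audit to the remaining runs, computing all its parameters from $\hat b$ and increasing $\sigma^2$ by $C/(n\hat b^4)$. This audit is valid conditionally on the first half.

Under $A$ and for $n\ge C$, with probability at least $0.9$ we have $b^2/\hat b^2=1+\xi$ with $|\xi|\le C/\sqrt n\le1/2$. The residuals then have variance $1+\xi$, so the moment bounds of Step 2 persist. The log-likelihood ratios used by $\tilde T$ are $1+\xi$ times the true ones. Thus \eqref{eq:gap} gives $0\le\cE(A)-\E\tilde T\le C\mu^2/n$, and $|T_0-\cE(A)|\le C\mu^2/\sqrt n$. Hence \eqref{eq:short} holds with probability at least $0.8$.

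\noindent\textbf{Step 4: Three of the lower bounds.} Since $\chi^2(A)=e^{\mu^2}-1\le2\mu^2$, Theorem \ref{thm:general} gives the terms $1/\eta$ and $b^2/(m\eta)^2$. For a symmetric matrix $N\succeq0$, the inequality $\log(1+u)\ge u-u^2/2$ for $u\ge0$ gives
\begin{equation}\label{eq:KL}
\mathrm{KL}\big(\mathcal N(a,(I+N)^2),\mathcal N(0,I)\big)\le|a|^2/2+\|N\|_F^2 .
\end{equation}
Replacing $b$ by $b/(1-t)$ multiplies $\ve(A)$ by $(1-t)^2$, at a Kullback--Leibler cost of at most $4dt^2$. Lemma \ref{lem:two} gives the term $1/(d\eta^2)$.

It remains to prove the term $b/(m\eta^2)$. If $tm\mu>12$, it is at most $C/\eta$ and there is nothing to show. We therefore assume $tm\mu\le12$.

\noindent\textbf{Step 5: A nearby algorithm.} Measure outputs in units of $b$, so that $P_x=\mathcal N(\mu S(x),I)$. With $\kappa=\mu/48$, define
\[
\Gamma_x=\sum_ix_ix_i^\top,\qquad G_x=(I+\kappa\Gamma_x)^{-1},\qquad M_x=I-tG_x,\qquad
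A'(x)=M_x\Big(\mu S(x)+\frac Z{1-t}\Big).
\]
Let $X$ be the matrix with columns $x_i$, so that $\Gamma_x=XX^\top$ and $S(x)=X\mathbf 1$. Each singular value of $G_xX$ has the form $u/(1+\kappa u^2)\le1/(2\sqrt\kappa)$. Also $0\preceq I-G_x\preceq I$. Therefore
\begin{equation}\label{eq:G}
|G_xS(x)|^2\le\frac m{4\kappa},\qquad
\|I-G_x\|_F^2\le\operatorname{tr}(I-G_x)\le\kappa\operatorname{tr}\Gamma_x\le\frac{\kappa m}4 .
\end{equation}
The mean of $A'(x)$ is $\mu S(x)-t\mu G_xS(x)$, and $M_x/(1-t)=I+\frac t{1-t}(I-G_x)$. By \eqref{eq:KL} and \eqref{eq:G}, for every database $x$,
\begin{equation}\label{eq:close}
\mathrm{KL}(P'_x,P_x)\le\frac{t^2\mu^2m}{8\kappa}+t^2\kappa m\le7t^2m\mu .
\end{equation}

\noindent\textbf{Step 6: The nearby algorithm is more private.} Let $x\sim_a x'$, with differing records $v$ and $v'$. Put $u=v-v'$ and $w=v+v'$. Then
\[
|u|^2+|w|^2=2|v|^2+2|v'|^2\le1,\qquad \Gamma_x-\Gamma_{x'}=\tfrac12(uw^\top+wu^\top),
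\]
so $\|\Gamma_x-\Gamma_{x'}\|_F\le|w|$. The resolvent identity gives $M_{x'}^{-1}M_x=I+R$ with
\[
R=t\kappa\,M_{x'}^{-1}G_{x'}(\Gamma_x-\Gamma_{x'})G_x .
\]
Using $\|M_{x'}^{-1}\|\le2$ and \eqref{eq:G}, we obtain $\|R\|_F\le2t\kappa$ and $|RS(x)|\le t\sqrt{m\kappa}\,|w|$.

Apply the bijection $o\mapsto(1-t)(M_{x'}^{-1}o-\mu S(x'))$ to both outputs. It maps $P'_{x'}$ to $\mathcal N(0,I)$ and $P'_x$ to $\mathcal N(a,I+\Delta)$, where
\[
a=(1-t)\mu\big(u+RS(x)\big),\qquad\Delta=R+R^\top+RR^\top .
\]
The Cauchy--Schwarz inequality and $tm\kappa\le1/4$ give
\[
|a|^2\le(1-t)^2\mu^2(1+t^2m\kappa)(|u|^2+|w|^2)\le(1-t)^2\mu^2(1+t/4).
\]
Furthermore $\|\Delta\|_F\le6t\kappa=t\mu/8$, and so $\lambda\|\Delta\|\le t/4$. The R\'enyi divergence of these normal laws is \cite{Gil}
\[
\frac\lambda2a^\top\big(I-(\lambda-1)\Delta\big)^{-1}a-\frac{\log\det(I-(\lambda-1)\Delta)}{2(\lambda-1)}-\frac12\log\det(I+\Delta).
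\]
Apply $-\log(1-y)\le y+y^2$, valid for $|y|\le1/2$, to each eigenvalue. The last two terms then sum to at most $\frac\lambda2\|\Delta\|_F^2$. Consequently
\[
D_\lambda(P'_x,P'_{x'})\le\frac{\lambda\mu^2}2\Big[(1-t)^2\,\frac{1+t/4}{1-t/4}+\frac{t^2}{64}\Big]\le(1-t)\frac{\lambda\mu^2}2 .
\]
For the last inequality, note that $(1-t)(1+t/4)/(1-t/4)\le1-t/2$ and $t^2/64\le t(1-t)/2$. Thus $\ve(A')\le(1-t)\ve(A)$. Lemma \ref{lem:two} and \eqref{eq:close} give $n^*\ge1/(28t^2m\mu)$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:lap}}
Put $\mu=1/b$ and $f(z)=e^{-|z|}/2$. For a symmetric density $q$ write $\cE_q(\delta)=\cE(q(\cdot-\delta),q)$, which is even in $\delta$. Direct integration gives, for $0\le\delta\le\mu$,
\[
\frac{d}{d\delta}\cE_f(\delta)=\frac{e^{(\lambda-1)\delta}-e^{-\lambda\delta}}{2\lambda-1}\asymp\delta .
\]
Hence $\cE(A)=\cE_f(\mu)\asymp\mu^2$. Also $\chi^2(A)\le(e^\mu-1)^2\le3\mu^2$.

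\noindent\textbf{Step 1: Upper bound.} Take $k=1$, $L=m$, $v^0=0$ and $v^1=1$. The residual $z=\mu(o-j)$ has density $f$. With $w=c_1\eta$ and $W=\max\{w,\mu\}\le1$, set
\[
g_j(o)=-V(z),\qquad V(z)=|z|+(w-|z|)_+^2/(2w).
\]
The function $V$ is convex and $1$-Lipschitz, $V'$ is $(1/w)$-Lipschitz, and $V$ is linear on each side of $[-w,w]$. So $a^\pm=V(z\mp\mu)-V(z)$ satisfy
\[
|a^\pm|\le\mu,\qquad0\le a^++a^-\le(2\mu^2/W)\,\mathbf 1\{|z|\le2W\}.
\]
By \eqref{eq:cancel}, Theorem \ref{thm:valid} applies with $\tilde T=T$, $T_0=0$,
\[
B=C(\mu/m+\mu^2/W),\qquad\sigma^2=C(\mu^2/m^2+\mu^4/W).
\]
The function $V(z)-|z|$ is $1$-Lipschitz and supported on $[-w,w]$. Each $a^\pm$ therefore differs from the true log-likelihood ratio by at most $\mu$, and only on a set of residuals of length at most $4w$. Equations \eqref{eq:gap} and \eqref{eq:mean} give $\E T\ge(1-Cw)\cE(A)$. The relative shortfall of $\hat\cE$ is thus at most
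\[
C\Big(w+\frac1{m\mu\sqrt n}+\frac1{\sqrt{nW}}+\frac1{nW}\Big).
\]
This is at most $\eta$ if $c_1$ is small and $n\ge C\eta^{-2}(1/W+b^2/m^2)$.

\noindent\textbf{Step 2: Lower bound.} Theorem \ref{thm:general} gives the term $b^2/(m\eta)^2$. For the other term we flatten the peak of the noise. Now let $W=\max\{12\mu,26t\}\le12$ and
\[
q(z)=\frac{e^{-(|z|-W)_+}}{2(1+W)} .
\]
Fix $0\le\delta\le\mu$ and put $\beta=\frac12F(e^{-\delta})+\frac12e^{-\delta}F(e^\delta)$. This is the contribution of $\{z\le0\}\cup\{z\ge\delta\}$ to $\cE_f(\delta)$, so $\beta\le\cE(A)$.

The set $\{z\le-W\}\cup\{z\ge W+\delta\}$ contributes exactly $\beta/(1+W)$ to $\cE_q(\delta)$, and $[-W+\delta,W]$ contributes nothing. The two remaining intervals have total $q$-mass at most $\delta/(1+W)$. On them the likelihood ratio lies in $[e^{-\delta},e^\delta]$, where $F\le2e^\delta\beta$ by convexity. Since $2e^\delta\delta\le W/2$,
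\[
\cE_q(\delta)\le\frac{1+W/2}{1+W}\,\beta\le\Big(1-\frac W{26}\Big)\cE(A).
\]
Let $A'$ use the noise density $(1-p)f+pq$ with $p=26t/W\le1$. Joint convexity gives $\cE(A')\le(1-t)\cE(A)$.

The ratio $q/f=e^{\min\{|z|,W\}}/(1+W)$ is $1+O(W)$ on $[-W,W]$ and $1+O(W^2)$ elsewhere. Hence $\chi^2(q,f)\le CW^3$ and $H^2(P_x,P'_x)\le Cp^2W^3\le Ct^2W$. Lemma \ref{lem:two} yields $n^*\ge c\eta^{-2}\min\{b,1/\eta\}$. \hfill$\square$

\subsection{Proof of Theorem \ref{thm:sub}}
Let $f$ be the noise density at scale $b$, and let $Z\sim f$. Put $f_a=f(\cdot-a)$ and $h_a=f_a/f-1$. Norms and inner products refer to $L^2(f)$, and $\chi=\|h_1\|^2>0$. For both noise distributions and $a\in(0,2]$, the function $h_a$ is continuous, non-decreasing and non-constant. The map $a\mapsto h_a$ is continuous from $[0,2]$ into $L^p(f)$ for every finite $p$.

\noindent\textbf{Step 1: The privacy parameter.} The inner product $\langle h_a,h_{a'}\rangle=\E h_{a'}(Z+a)$ is non-decreasing in each argument, and strictly increasing in $a$ if $a'>0$. Hence, for $0\le a'\le a\le1$,
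\begin{equation}\label{eq:corner}
\|h_a-h_{a'}\|^2\le\|h_a\|^2-\|h_{a'}\|^2\le\chi,
\end{equation}
and the left side equals $\chi$ only at $(a,a')=(1,0)$.

Consider densities $(1+\gamma u)f$ and $(1+\gamma u')f$, where $u,u'\ge-2$ and each moment of $u,u'$ is bounded by a constant. Let $P,P'$ be their convolutions with the law of a variable $U$ independent of $Z$. Write $\bar u=\E[u(Z)\mid Z+U]$. The densities of $P,P'$ with respect to the law of $Z+U$ are $1+\gamma\bar u$ and $1+\gamma\bar u'$. The function $(1+y')F\big((1+y)/(1+y')\big)$ has second-order Taylor polynomial $(y-y')^2/2$ at zero, and its third derivatives grow at most polynomially on $[-1/2,\infty)^2$. Taylor's formula and Jensen's inequality therefore give, uniformly in $U$,
\begin{equation}\label{eq:exp}
\cE(P,P')=\tfrac{\gamma^2}2\big(\E(\bar u-\bar u')^2+O(\gamma)\big)\le\tfrac{\gamma^2}2\big(\|u-u'\|^2+O(\gamma)\big).
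\end{equation}
The same formula holds for $\cE(P',P)$.

For adjacent databases with differing records $a,a'$, take $u=h_a$, $u'=h_{a'}$, and let $U$ be the subsampled sum of the other records. By \eqref{eq:corner}, and by considering the pair $(1,0,\dots,0)$, $(0,\dots,0)$, we obtain $\cE(A)=\frac{\gamma^2}2(\chi+O(\gamma))$. The case $\lambda=2$ shows $\chi^2(A)\le C\gamma^2$.

\noindent\textbf{Step 2: Upper bound.} Take $k=1$, $v^0=0$, $v^1=1$ and $L=\min\{m,\lceil c_1\eta/\gamma\rceil\}$, and set the other records to zero. Then $L\gamma\le c_1\eta+\gamma\le\eta$. Let $u=\min\{h_1,1/\eta\}$ and $g_j=j\gamma u$, so that $|\gamma u|\le1$.

Write $\E_j$ for the expectation under $P_j$, the law of $Z+\mathrm{Bin}(j,\gamma)$. If $\E|\varphi(Z+i)|\le C^{1+i}$ for all integers $i\ge0$, then the binomial generating function gives $\E_j\varphi=\E_0\varphi+O(j\gamma)$ for $j\le L$. This applies to $|u|^p$ for $p\le4$ and to $u(\cdot+1)-u$, with constants independent of $\eta$. In particular,
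\[
\E_{j+1}u-\E_ju=\gamma\,\E_j[u(o+1)-u(o)]=\gamma\big(\langle u,h_1\rangle+O(L\gamma)\big).
\]
Since $\psi(a)=2a-a^2/2+O(|a|^3)$ for $|a|\le1$, we get
\[
\tfrac12\big[\E_{j+1}\psi(\gamma u)+\E_j\psi(-\gamma u)\big]
=\gamma^2\big(\langle u,h_1\rangle-\tfrac12\|u\|^2+O(L\gamma)\big)
=\tfrac{\gamma^2}2\big(\chi-\|h_1-u\|^2+O(L\gamma)\big).
\]
By \eqref{eq:mean}, $\E T$ is the average of the left side over $0\le j<L$. Moreover $\|h_1-u\|^2\le\eta^2\E h_1(Z)^4$. So $\E T\ge(1-\eta/2)\cE(A)$ if $c_1$, $\gamma/\eta$ and $\eta_0$ are small.

By \eqref{eq:cancel}, $|T|\le C(\gamma^2u^2+\gamma|u|/L)$. Theorem \ref{thm:valid} thus applies with $\tilde T=T$, $T_0=0$, $\sigma=C\gamma/L$ and $B=C\gamma/(L\eta)$. It shows that $C/(\eta L\gamma)^2$ runs suffice, and $L\gamma\asymp\min\{m\gamma,\eta\}$.

\noindent\textbf{Step 3: A nearby algorithm.} Let $\tau=C_1t$ with a large constant $C_1$. We may assume $\gamma\le\tau\le1/4$. Now put $L=\min\{m,\lceil\tau/\gamma\rceil\}$, and call a record \emph{large} if it is at least $1/2$. On a database with $N$ large records, $A'$ adds an independent $\mathrm{Bin}((L-N)_+,\tau\gamma)$ variable to the output of $A$. By post-processing, each of these Bernoulli summands moves the output law by at most $\tau\gamma\sqrt\chi$ in Hellinger distance. Hence
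\begin{equation}\label{eq:subclose}
H^2(P_x,P'_x)\le\chi(\tau L\gamma)^2\le C\eta^2\min\{m\gamma,\eta\}^2 .
\end{equation}

\noindent\textbf{Step 4: The nearby algorithm is more private.} Consider an adjacent pair with differing records $a>a'$. Let $N$ be the number of large records among the others, and put $h=h_a-h_{a'}$. If $a\ge1/2>a'$ and $N<L$, the side containing $a'$ has one more Bernoulli summand. In that case set $\iota=1$, and otherwise $\iota=0$. Collect all common summands in $U$. Then \eqref{eq:exp} applies with
\[
u=h_a,\qquad u'=h_{a'}+\iota\tau h_1+\iota\tau\gamma(h_{a'+1}-h_{a'}-h_1).
\]
By continuity and compactness, there is a fixed neighborhood $\mathcal U$ of $(a,a')=(1,0)$ on which $a>1/2>a'$ and
\begin{equation}\label{eq:nbhd}
\langle h,h_1\rangle\ge\chi/2,\qquad
\inf_{1/2\le y\le1}\int\min\{f(o),f_y(o)\}\,\big(h(o)-h(o-y)\big)^2do\ge c .
\end{equation}
Indeed, the integral is positive and continuous in $y$ for $h=h_1$, and its square root is $2$-Lipschitz in $h\in L^2(f)$. We distinguish three cases.

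\emph{Outside $\mathcal U$}, compactness and \eqref{eq:corner} give $\|h\|^2\le\chi-c$. So $\|u-u'\|^2\le\chi-c/2$ if $\eta_0$ is small.

\emph{Inside $\mathcal U$ with $N<L$}, we have $\iota=1$. By \eqref{eq:nbhd},
\[
\|u-u'\|^2=\|h-\tau h_1\|^2+O(\gamma)\le\chi(1-\tau+\tau^2)+O(\gamma).
\]

\emph{Inside $\mathcal U$ with $N\ge L$}, we have $\iota=0$ and $L<m$, so $\tau\le L\gamma\le2\tau$. By post-processing we may keep only $L$ large records in $U$. The events that none of them is sampled and that exactly one is sampled each have probability at least $\tau/2$. Regarding $\bar h$ as a function of $Z+U$, we obtain from \eqref{eq:nbhd}
\[
\|h\|^2-\E\bar h^2=\E\big(h(Z)-\bar h(Z+U)\big)^2
\ge\frac\tau2\inf_{1/2\le y\le1}\int\Big[f\,(h-\bar h)^2+f_y\,\big(h(\cdot-y)-\bar h\big)^2\Big]\ge\frac{c\tau}4 .
\]

In all cases \eqref{eq:exp} bounds both directed divergences by $\frac{\gamma^2}2(\chi-c\tau+C\gamma)$, with $c,C$ independent of $C_1$. For large $C_1$, Step 1 gives $\cE(A')\le(1-t)\cE(A)$. Lemma \ref{lem:two} and \eqref{eq:subclose} complete the proof. \hfill$\square$

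\subsection{Proof of Theorem \ref{thm:rr}}
\noindent\textbf{Step 1: Without shuffling.} Take $k=m$, $L=1$ and the exact log-probabilities $g_j$. Then $T$ is an average of $m$ independent bounded variables and has mean $\cE(A)$. Theorem \ref{thm:valid} with $T_0=\cE(A)$, $B=C$ and $\sigma^2=C/m$ gives the upper bound. For the lower bound, use the two algorithms from the proof of Theorem \ref{thm:general}. The second one now has product output laws, so $H^2(P_x,P'_x)\le Cmt^2$.

\noindent\textbf{Step 2: The shuffled likelihood ratio.} Given its number of ones, the shuffled vector is uniform. We may therefore take this count as the output $o$. Let $p_j$ be its law on a database with $j$ ones. It has mean $\bar o_j=m\rho+j(1-2\rho)$ and variance $\nu^2=m\rho(1-\rho)$. Put
\[
z_j=(o-\bar o_j)/\nu,\qquad\mu=(1-2\rho)/\nu\asymp m^{-1/2}.
\]
Then $z_{j+1}=z_j-\mu$. By Hoeffding's inequality, $z_j$ is sub-Gaussian under $p_j$, uniformly in $j$ and $m$. We claim that, uniformly in $j$ and $o$,
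\begin{equation}\label{eq:llr}
\log\frac{p_{j+1}(o)}{p_j(o)}=\mu z_j+O\Big(\frac{1+z_j^2}m\Big).
\end{equation}
Fix a small $c\in(0,\rho)$. If $|o-\bar o_j|>cm$, the claim holds because the left side and $\mu z_j$ are bounded. Otherwise $0<o<m$. Let $N$ be the count produced by the $m-1$ common records, and define $\vartheta$ by $e^\vartheta=\PR(N=o-1)/\PR(N=o)$. The left side of \eqref{eq:llr} equals
\[
\log\frac{\rho+(1-\rho)e^\vartheta}{1-\rho+\rho e^\vartheta}=(1-2\rho)\vartheta+O(\vartheta^2).
\]
Tilting the law of $N$ by $e^{\vartheta N}$ gives another sum of independent Bernoulli variables, with equal masses at $o-1$ and $o$. By log-concavity, $o$ is a mode. Darroch's theorem \cite{Darroch} states that every mode of such a sum is within $1$ of its mean. The tilted mean $M(\vartheta)$ therefore satisfies $|M(\vartheta)-o|\le1$.

The function $M$ is increasing, with $M(0)=\bar o_j+O(1)$, $M'(0)=\nu^2+O(1)$ and $|M''|\le m$. For small $c$ and large $m$ this first gives $|\vartheta|\le C(1+|o-\bar o_j|)/m$, and then $\vartheta=z_j/\nu+O((1+z_j^2)/m)$. This proves \eqref{eq:llr}.

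The left side of \eqref{eq:llr} is bounded by $\ve_0$, and $F(e^u)=u^2/2+O(|u|^3)$ for $|u|\le\ve_0$. So every adjacent pair has divergence $\cE=\frac{\mu^2}2(1+O(\mu))$ in both directions. In particular $\chi^2(A)\le C/m$.

\noindent\textbf{Step 3: Upper bound.} Use the statistic of Appendix \ref{app:gauss} with $k=1$, $L=m$ and residual $z_j$. The bounds on $|T|$, $|\tilde T|$ and $\PR(T\ne\tilde T)$ there need only $z_{j\pm1}=z_j\mp\mu$ and $\E e^{10|z_j|}\le C$, and now $s\le C\mu^2$. By \eqref{eq:llr}, the log-likelihood ratios used by $\tilde T$ are accurate to $O((1+z_j^2)/m)$. Equations \eqref{eq:gap} and \eqref{eq:mean} give $\E\tilde T\ge(1-C\mu)\cE(A)$. With $T_0=0$, $\sigma=C\mu^2$ and $B=C\mu^2\sqrt n$, the relative shortfall is at most $C(m^{-1/2}+n^{-1/2})$.

\noindent\textbf{Step 4: Lower bound.} Let $L=\lceil K\sqrt m\rceil$ with a large constant $K$, and assume $m$ so large that $L<m$. Put $\bar p_i=(L+1)^{-1}\sum_{l=0}^Lp_{i+l}$. Let $A^\circ$ have count law $\bar p_{\min\{j,m-L\}}$ on databases with $j$ ones. Since $|z_j|\le C\sqrt m$, summing \eqref{eq:llr} shows that for $r\ge1$,
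\begin{equation}\label{eq:group}
\big|\log(p_{j'}/p_j)\big|\le Cr(r+|z_j|)\qquad\text{whenever }|j'-j|\le r\sqrt m .
\end{equation}
Hence $\chi^2(A^\circ(x),A(x))\le C_K$ for all $x$, with $C_K$ independent of $m$.

Now let $j\in\{i,i+L+1\}$, and keep only the $\lceil\sqrt m\rceil$ terms of $\bar p_i$ nearest to $j$. By \eqref{eq:group} with $r=2$,
\[
(L+1)\bar p_i\ge\sqrt m\,p_j\,e^{-C(1+|z_j|)},
\]
where $C$ does not depend on $K$. The ratio $\bar p_{i+1}/\bar p_i$ lies in $[e^{-\ve_0},e^{\ve_0}]$. Both directed divergences $\cE$ between these laws are therefore at most
\[
C\sum_o\frac{(\bar p_{i+1}-\bar p_i)^2}{\bar p_i}\le C\sum_o\frac{p_i^2+p_{i+L+1}^2}{(L+1)^2\,\bar p_i}\le\frac C{Km}.
\]
For large $K$ this gives $\cE(A^\circ)\le\cE(A)/2$. Let $A'$ run $A^\circ$ with probability $2t$ and $A$ otherwise. Then $\cE(A')\le(1-t)\cE(A)$ and $H^2(P_x,P'_x)\le4C_Kt^2$, so Lemma \ref{lem:two} applies. \hfill$\square$

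\subsection{Proof of Proposition \ref{prop:designs}}
(a) Use the first algorithm in the proof of Theorem \ref{thm:general}, with one member of the pair as the fixed database. On both queried databases $H^2(P_x,P'_x)\le t^2\chi^2(A)$, so Lemma \ref{lem:two} applies.

(b) Let $\bar S$ be the common vector, and let $A'(x)=(1-t)S(x)+t\bar S+bZ$. Then $\ve(A')=(1-t)^2\ve(A)$ and $H^2(P_x,P'_x)\le t^2|S(x)-\bar S|^2/(2b^2)$. Independence of the records gives $\E|S(x)-\bar S|^2\le m/4+1$. Given the randomness of the auditor, the outputs are independent. The transcripts therefore have $H^2\le nt^2m/b^2$. As in Lemma \ref{lem:two}, this must be at least $1/4$.

(c) Let $x,x'$ be the two databases, and let $\Pi$ be the orthogonal projection onto a one-dimensional subspace containing $S(x)-S(x')$. Define
\[
A'(y)=\Pi\Big(S(y)+\frac{bZ}{1-t}\Big)+(I-\Pi)\big((1-t)S(y)+tS(x)+bZ\big).
\]
Again $\ve(A')=(1-t)^2\ve(A)$. On $x$ and $x'$ this algorithm differs from $A$ only in the variance along one direction. By \eqref{eq:KL}, $H^2\le4t^2$ there, and Lemma \ref{lem:two} applies. \hfill$\square$

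\end{document}
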